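# A Sharp Threshold for Model Averaging of Generalized Linear Models with Fragmentary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fragmentary data, the full regression model can be fitted only on the complete cases, while smaller and possibly wrong models can be fitted on many more subjects. Yuan, Wu and Fang (2022) average these fits and prove asymptotic optimality under a condition that requires the full model to be misspecified. We study how far this requirement can be lifted. We assume bounded covariates missing completely at random, canonical links, an intercept in every model, and true and population-fitted canonical parameters in a compact interval $I$. For normal, Poisson and gamma responses, averaging can at best square a small approximation error of the candidates, however many there are, and we find the sharp constant. For logistic regression with $I=[-\tau,\tau]$, the error can at best be squared if $\tau<\tau_*$ and cubed if $\tau=\tau_*$, but it can be removed entirely if $\tau>\tau_*$. Here $\tau_*=2.399\ldots$. In fixed dimension and for $\tau\le\tau_*$, a simple weight choice attains the asymptotic risk of the best nonrandom weights at every correct full model. For every $\tau>\tau_*$, there are pattern collections and sample sizes for which no estimator does so.

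## 1. Introduction

Studies that collect covariates from several sources rarely obtain every source from every subject. In the Alzheimer's disease data analyzed by Yuan, Wu and Fang (2022), abbreviated YWF below, only 409 of 1170 subjects have a complete record. A model that omits a source has a larger sample, but it is wrong if that source matters. Following Fang et al. (2019), YWF fit one generalized linear model for each pattern of available covariates and average the fits on the canonical scale. They choose the weights on the complete cases by the criterion of Zhang et al. (2016).

Their optimality theorem requires the full model to be misspecified. For a fixed distribution, the loss is then dominated by an error that no weights can reduce, and the complete-case fit is optimal too. The effect of the incomplete cases shows when the full model is correct. It then depends on a basic question: can the errors of the wrong candidates cancel in an average? If they can, the best average converges at the speed of the large samples.

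Three lines of work bear on this question.

- Peng and Yang (2022), G. Cui and Yang (2026) and B. Cui and Yang (2026) compare averaging with selection for least squares. The last paper shows that nested averaging can at most halve the risk, and it studies the gains from non-nested candidates.
- Results that allow correct candidates, such as Zhang and Liu (2023), assume that averages of the wrong ones stay sufficiently far from the truth.
- In forecasting, Dawid et al. (1995), Ranjan and Gneiting (2010) and Satopää (2017) show that nontrivial means of calibrated forecasts are inefficient. Satopää's result covers means of logits when the information sets are countable. These results require each forecast to be a conditional expectation, which the fit of a misspecified regression generally is not.

In this paper we answer the question for every canonical exponential family, with bounded covariates missing completely at random and intercepts in all models. Suppose that the true and fitted canonical parameters lie in a compact interval $I$. Exact cancellation is impossible for all distributions and patterns if and only if the mean function, multiplied by some affine function, is strictly convex on $I$. We also give a lower bound on the error of any average. It does not depend on the number of covariates or candidates, and its leading constant is sharp.

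For logistic regression and symmetric $I$, the criterion says that the probabilities stay between about $0.083$ and $0.917$. Within this range, optimality extends to correct full models of fixed dimension, in the sense of risk against the best nonrandom weights. In any wider range, the true coefficient can lie in the interior of the convex hull of the wrong fits. For suitable patterns, the best average then beats every estimator by an unbounded factor.

This last step uses logistic models that the incomplete cases cannot distinguish. Ray Choudhury et al. (2026) use that idea for a minimax bound under independent missingness. Here we need such models in a neighborhood of a prescribed distribution, and we give a separate construction.

Section 2 sets up the problem. Section 3 bounds the gain from averaging, and Section 4 derives the consequences for asymptotic optimality. Section 5 gives an explicit example and Section 6 discusses limitations. Proofs are in the Appendix.

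## 2. The Framework

Let $X=(1,X_1,\ldots,X_m)^T$ and $p=m+1$. Given $X$, the response has density
$$
\exp\left\{\frac{y\theta_0(X)-b(\theta_0(X))}{\phi}+c(y,\phi)\right\},
$$
with $\phi$ known. Write $\mu=b'$ and $v=b''>0$. These functions are analytic on the interior $\Theta$ of the natural parameter space. Put
$$B(s,t)=b(s)-b(t)-\mu(t)(s-t).$$

The patterns $\Delta_1,\ldots,\Delta_K$ are distinct subsets of $\{1,\ldots,m\}$. The first is the whole set, and the others are called *incomplete*. Subjects are independent draws from a distribution $P$, and their patterns are nonrandom. This is missingness completely at random, conditional on the patterns.

Let $S_k$ be the set of subjects for whom all covariates in $\Delta_k$ are available. Put $n_k=|S_k|$ and $N=\min_{k\ge2}n_k$. Candidate $M_k$ uses the intercept and $\Delta_k$, so it has $p_k=|\Delta_k|+1$ coefficients. Coefficient vectors are padded with zeros to length $p$.

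Fix a compact interval $I\subset\Theta$ of positive length. Let $\mathcal P(I)$ consist of the distributions satisfying the following conditions.

**(A1):** $X$ is bounded, $E(XX^T)$ is nonsingular, and $\theta_0(X)\in I$ almost surely.

**(A2):** Each $M_k$ has a population fit $\theta_k=X^T\beta_k$ with values in $I$. That is,
$$
E[\{Y-\mu(\theta_k)\}U]=0\quad\text{for every }U\in\operatorname{span}\{1,X_j:j\in\Delta_k\}. \tag{1}
$$

The fit is unique by strict convexity. We call $P$ *correctly specified* if $\theta_0(X)=\theta_1$.

Let $\hat\beta_k$ be the maximum likelihood estimator of $M_k$ on $S_k$, defined arbitrarily when it does not exist. For $w$ in the simplex $\mathcal H=\{w\in[0,1]^K:\sum_kw_k=1\}$, put $\hat\beta(w)=\sum_kw_k\hat\beta_k$. The loss of YWF is
$$
\mathrm{KL}(\beta)=2\phi^{-1}\sum_{i\in S_1}B\{x_i^T\beta,\theta_0(x_i)\},
$$
taken to be infinite if some $x_i^T\beta\notin\Theta$. We abbreviate $\mathrm{KL}\{\hat\beta(w)\}$ to $\mathrm{KL}(w)$. Their weight $\hat w$ minimizes
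$$
\mathcal G(w)=2\phi^{-1}\sum_{i\in S_1}\big[b\{x_i^T\hat\beta(w)\}-y_ix_i^T\hat\beta(w)\big]+\lambda_n\sum_kw_kp_k .
$$
They prove that $\mathrm{KL}(\hat w)/\inf_w\mathrm{KL}(w)\to_p1$. Their key assumption, Condition (C3), is that $\inf_w\mathrm{KL}(\sum_kw_k\beta_k)$ grows faster than $n_1^{1/2}$.

**Remark 1:** Fix $P\in\mathcal P(I)$. If $P$ is not correctly specified, $n_1^{-1}\mathrm{KL}(\beta)$ converges uniformly near the convex hull of the $\beta_k$. The limit has a positive minimum at $\beta_1$. Hence (C3) holds, and every consistent estimator of $\beta_1$ has a loss ratio tending to one. If $P$ is correctly specified, the infimum in (C3) is zero. This is therefore exactly the case left open.

## 3. Limits of Averaging

Write $\theta_w=\sum_kw_k\theta_k$. The approximation errors per subject, relative to the full model, are
$$
d(w)=2\phi^{-1}E\,B(\theta_w,\theta_1),\qquad d_k=2\phi^{-1}E\,B(\theta_k,\theta_1).
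$$
We call $M_k$ *wrong* if $d_k>0$. Equivalently, $M_k$ omits a covariate whose coefficient in $\beta_1$ is nonzero. Put $\bar d(w)=\sum_kw_kd_k$ and
$$
\Psi_I(x)=\inf\{d(w):\bar d(w)\ge x\}.
$$
The infimum runs over all $m$, all pattern collections, all $P\in\mathcal P(I)$ and all $w\in\mathcal H$. Thus no average of candidates with errors at least $x$ has error below $\Psi_I(x)$.

For an affine function $\ell$, apply (1) with $U=\ell(\theta_k)$ and average over $k$. This gives
$$
E[\ell(\theta_w)\{Y-\mu(\theta_w)\}]
=E\Big\{\sum_kw_k(\ell\mu)(\theta_k)-(\ell\mu)(\theta_w)\Big\}. \tag{2}
$$
The left side vanishes when $\theta_w=\theta_1$, and the right side is a Jensen gap. For a normal response and $\ell(t)=t$, this is the familiar argument that an average of forecasts is underconfident; see Satopää (2017).

We call $I$ **rigid** if $\ell\mu$ is strictly convex on $I$ for some affine $\ell$. To quantify this property, define
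$$
q_\ell=\frac{(\ell\mu)''}{2v}=\ell'+\frac{\ell v'}{2v},\qquad
\|\ell\|_I=\max_I|\ell|\sqrt v,\qquad
\kappa(I)=\max_{\|\ell\|_I\le1}\ \min_I q_\ell .
$$

**Theorem 3.1.** *There is a constant $C$, depending only on $b$, $\phi$ and $I$, such that*
$$
\Psi_I(x)\ge\frac{\phi\,\kappa(I)^2x^2}{1+Cx}\quad\text{for all }x>0 .
$$
*Moreover, $\Psi_I(x)/x^2\to\phi\,\kappa(I)^2$ as $x\to0$. The constant is approached by correctly specified models with two covariates and equal weights on the two one-covariate fits.*

For the normal family, $\kappa(I)=2/|I|$. If $\mu''$ has no zero on $I$, a constant $\ell$ shows that $\kappa(I)>0$. This covers the Poisson, gamma, inverse Gaussian and negative binomial families. For all of these families, every $I$ is rigid.

**Theorem 3.2.**

*(i) Let $I$ be rigid and $P\in\mathcal P(I)$. If $d(w)=0$, then $w$ puts no weight on wrong candidates.*

*(ii) Let $I$ be non-rigid, and suppose that at least two incomplete patterns are maximal under inclusion among the incomplete patterns. Then there is a correctly specified $P\in\mathcal P(I)$ for which all incomplete candidates are wrong and $\beta_1=(\beta_k+\beta_l)/2$ for two of them.*

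*(iii) Let $I$ be non-rigid and $m\ge3$, and suppose that every set of one or two covariates is a pattern. Then there is a correctly specified $P^\circ\in\mathcal P(I)$ for which all slopes in $\beta_1$ are nonzero and*
$$
\beta_1\in\operatorname{int}\operatorname{conv}\{\beta_2,\ldots,\beta_K\}\subset\mathbb R^p .
$$
*Under $P^\circ$, the support of the covariates is a finite product set, and all fits take values in the interior of $I$.*

The pattern condition in (ii) holds for all three pattern collections displayed or simulated by YWF. It is also necessary, since otherwise every average of incomplete candidates lies in the largest of them. Part (iii) shows that exact cancellation can survive all small changes of the true coefficients and the covariate probabilities.

For logistic regression, let $\tau_*=2.399\ldots$ be the positive root of $\tau\tanh(\tau/2)=2$. This number is known from optimal designs for a logistic slope (Ford et al., 1992).

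**Theorem 3.3.** *For logistic regression, $I=[-\tau,\tau]$ is rigid if and only if $\tau\le\tau_*$. As $x\to0$,*
$$
\begin{aligned}
\Psi_I(x)&\sim\Big(\frac2\tau\cosh\frac\tau2-\sinh\frac\tau2\Big)^2x^2 &&\text{if }\tau<\tau_*,\\
\Psi_I(x)&\asymp x^3 &&\text{if }\tau=\tau_*,\\
\Psi_I(x)&=0\ \text{ for all small }x &&\text{if }\tau>\tau_* .
\end{aligned}
$$

**Remark 2:** One may instead confine only $\theta_1$ to $[-\tau,\tau]$ and let the other fits be arbitrary bounded functions. The conclusion of Theorem 3.2(i) then holds for all logistic distributions and pattern collections if and only if $\tau\le\tau_\circ$. Here $\tau_\circ=1.278\ldots$ solves $\tau=1+e^{-\tau}$. This is proved in Appendix D.

## 4. Asymptotic Optimality

In this section $m$ and the patterns are fixed, $n_1\to\infty$, and the other sample sizes are arbitrary. We compare estimators with the best nonrandom weights, whose risk is
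$$
\rho_n=\inf_{w\in\mathcal H}E\min\{\mathrm{KL}(w),n_1\}.
$$
An estimator $\check\beta$ is *risk optimal* at a correctly specified $P$ if
$$
\limsup_{n_1\to\infty}E\min\{\mathrm{KL}(\check\beta)/\rho_n,\,M\}\le1\quad\text{for every }M>0 .
$$
The truncations remove the influence of rare events such as separation.

Let $H=E\{v(\theta_1)XX^T\}$. Let $\Lambda_k$ be the orthogonal projection onto the image under $H^{1/2}$ of the coefficient space of $M_k$. Define
$$
\Omega_{kl}=\frac{n_1|S_k\cap S_l|}{n_kn_l}\operatorname{tr}(\Lambda_k\Lambda_l).
$$
Obtain $\hat\Omega$ by replacing $H$ with $n_1^{-1}\sum_{i\in S_1}v(x_i^T\hat\beta_1)x_ix_i^T$.

Let $\hat{\mathcal C}$ be the set of $k$ for which $\Delta_k$ contains every covariate $j$ with $|\hat\beta_{1j}|>n_1^{-1/4}$. Let $\tilde w$ minimize $w^T\hat\Omega w$ over the weights in $\mathcal H$ supported on $\hat{\mathcal C}$. This is a minimum-variance combination in the manner of Bates and Granger (1969), applied after screening. It is consistent for $\beta_1$ at every $P\in\mathcal P(I)$, so by Remark 1 it keeps the guarantee of YWF under misspecification.

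**Theorem 4.1.** *Let $I$ be rigid, and let $P\in\mathcal P(I)$ be correctly specified.*

*(i) The estimator $\hat\beta(\tilde w)$ is risk optimal at $P$.*

*(ii) Suppose also that all incomplete candidates are wrong. Then $\liminf\rho_n\ge p$, and for every $x>0$,*
$$
\liminf\Pr\Big\{\inf_{w\in\mathcal H}\mathrm{KL}(w)>x\Big\}\ge\Pr\{\mathcal N(0,1)>\sqrt x\}.
$$
*If $0\le\lambda_n=o(n_1^{1/2})$, then $\mathrm{KL}(\hat w)\to_d\chi^2_p$, so the estimator of YWF is risk optimal.*

In the situation of (ii), no amount of incomplete data lets an average converge faster than the complete-case fit. This remains true for weights chosen with knowledge of $P$. Beyond the logistic threshold, both parts of the theorem fail.

**Theorem 4.2.** *Consider logistic regression with $I=[-\tau,\tau]$, $\tau>\tau_*$ and $m\ge5$. Suppose that every set of one or two covariates is a pattern, and that any two incomplete patterns omit a common covariate. There are an open ball $\mathcal O\subset\mathbb R^p$, a constant $c>0$, and correctly specified distributions $P_\beta\in\mathcal P(I)$ with true coefficient $\beta\in\mathcal O$, having the following properties.*

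*(i) Under each $P_\beta$, all incomplete candidates are wrong, but*
$$
\rho_n=O(n_1/N)\quad\text{and}\quad\Pr\Big\{\inf_{w\in\mathcal H}\mathrm{KL}(w)=0\Big\}\to1 .
$$

*(ii) For every sequence of estimators $\check\beta$ based on all the observed data,*
$$
\limsup\Pr\nolimits_\beta\{\mathrm{KL}(\check\beta)\ge c\}\ge1/4
$$
*for all $\beta$ in a subset of $\mathcal O$ of positive Lebesgue measure.*

For example, take five covariates, and let the incomplete patterns be the single covariates and the pairs. At the distributions in (ii), the estimator misses the risk of the best average by a factor of order at least $N/n_1$, along a subsequence. Combining the theorems gives the following threshold.

**Corollary 4.3.** *Consider logistic regression with patterns as in Theorem 4.2 and $N/n_1\to\infty$. An estimator that is risk optimal at every correctly specified $P\in\mathcal P([-\tau,\tau])$ exists if and only if $\tau\le\tau_*$.*

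## 5. An Explicit Example

Let $h=\log3$. Let $T=0$ with probability $99/1534$, and $T=\pm3h$ with probability $1435/3068$ each. With an independent symmetric sign $\eta$, put
$$
X_1=T+h\eta,\qquad X_2=T-h\eta,\qquad \operatorname{logit}\Pr(Y=1\mid X)=T=\frac{X_1+X_2}{2}.
$$
We check that the logistic fit on $X_1$ alone is exactly $X_1$. The intercept equation holds by symmetry.

For the slope, put $a_j=j(3^j-1)/(3^j+1)$, so that $jh\{\mu(jh)-1/2\}=ha_j/2$. The sequence is even in $j$, and $a_0,\ldots,a_4$ equal $0,\ 1/2,\ 8/5,\ 39/14,\ 160/41$. Its second differences at $j=0$ and $j=3$ are $1$ and $-99/1435$. Therefore
$$
E[X_1\{\mu(X_1)-Y\}]=\frac h4\left(\frac{99}{1534}-\frac{1435}{1534}\cdot\frac{99}{1435}\right)=0 .
$$
The same calculation applies to $X_2$. Each one-covariate fit has error
$$
\frac{99}{1534}\log\frac43+\frac{1435}{1534}\log\frac{205}{196}\approx0.061,
$$
yet their simple average is the true model. The correlation between the two covariates is about $0.79$.

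## 6. Concluding Remarks

Under (A1) and (A2), the convexity of $\ell\mu$ decides whether wrong candidates can average to the full model. They never can for normal, Poisson or gamma responses. They can for a binary response, which is the case studied numerically by YWF.

The results have three main limitations. First, they use missingness completely at random, so that all candidates are fitted to one population. Second, the bounds of Section 3 are free of the dimension, but Theorem 4.1 concerns a fixed distribution and makes no claim of uniformity. Third, Theorem 4.2 does not cover designs in which two incomplete patterns together contain all covariates, as in the Alzheimer's data. Exact cancellation can still occur there by Theorem 3.2(ii), but we have not determined whether some estimator can always exploit it.

## References

Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Operational Research Quarterly* **20**, 451–468.

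Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, G. and Yang, Y. (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Dawid, A. P., DeGroot, M. H. and Mortera, J. (1995). Coherent combination of experts' opinions. *Test* **4**, 263–313.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* **23**, 255–262.

Fang, F., Lan, W., Tong, J. and Shao, J. (2019). Model averaging for prediction with fragmentary data. *Journal of Business & Economic Statistics* **37**, 517–527.

Ford, I., Torsney, B. and Wu, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. *Journal of the Royal Statistical Society, Series B* **54**, 569–583.

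Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. *Advances in Neural Information Processing Systems* **7**, 231–238.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics* **229**, 246–262.

Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society, Series B* **72**, 71–91.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Satopää, V. A. (2017). Combining information from multiple forecasters: inefficiency of central tendency. arXiv:1706.06006.

Stefanski, L. A. and Carroll, R. J. (1985). Covariate measurement error in logistic regression. *The Annals of Statistics* **13**, 1335–1351.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.

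Yuan, C., Wu, Y. and Fang, F. (2022). Model averaging for generalized linear models in fragmentary data prediction. arXiv:2202.01947.

Zhang, X. and Liu, C.-A. (2023). Model averaging prediction by K-fold cross-validation. *Journal of Econometrics* **235**, 280–301.

Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association* **111**, 1775–1790.

## Appendix A. Two Lemmas

Identify an affine function $\ell$ with the vector $(\ell(0),\ell')^T$. Put $G(t)=\mu(t)(1,t)^T$ and $Q=G''/(2v)$, so that $q_\ell=\ell^TQ$. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use two elementary facts.

- Finitely many vectors have $0$ in the interior of their convex hull if and only if they span the space and some strictly positive combination of them vanishes. This property survives small perturbations and positive rescalings.
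- When $X$ takes finitely many values, the solutions of (1) persist and vary continuously under small changes of those values and their probabilities. This follows from the implicit function theorem.

**Lemma A.1.** *If $I$ is not rigid, there is a finite set $\mathcal T\subset\operatorname{int}I$ with $0\in\operatorname{int}\operatorname{conv}Q(\mathcal T)$.*

*Proof.* An interior point of a convex hull is interior to the hull of a finite subset. So if the claim fails, separation gives $\ell\ne0$ with $q_\ell\ge0$ on $I$.

If $q_\ell\not\equiv0$, its zeros are isolated by analyticity, and $\ell\mu$ is strictly convex.

If $q_\ell\equiv0$, then $(\ell\sqrt v)'=q_\ell\sqrt v=0$, so $v=c/\ell^2$. Either $v$ is constant and $t\mu(t)$ is strictly convex, or $v'$ has no zero and one of $\pm\mu$ is strictly convex.

In every case $I$ is rigid, a contradiction. ∎

The next lemma is a small-measurement-error expansion of the kind used by Stefanski and Carroll (1985). They noted that the usual attenuation of a logistic slope can reverse at extreme probabilities.

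Let $\mathcal L=\{z\in\mathbb R^m:\sum_jz_j=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. For nonempty $A\subseteq\{1,\ldots,m\}$, let $\gamma_A=\mathbf 1_A/|A|$.

**Lemma A.2.** *Let $(T,Z)$ take finitely many values in $\operatorname{int}I\times\mathcal L$. Suppose that $T$ is nonconstant, $E(Z\mid T)=0$, and $E\{v(T)ZZ^T\}$ is a positive multiple of $\Pi$. Put $X_j=T+\epsilon Z_j$ and $\theta_0=T=m^{-1}\sum_jX_j$, and define*
$$
J=E\{v(T)(1,T)^T(1,T)\},\qquad r_A=E\{v(T)(\gamma_A^TZ)^2Q(T)\}.
$$
*For small $\epsilon>0$, the fit on a nonempty set $A$ has the form*
$$
\theta_A=U+\epsilon^2\ell(U),\qquad U=\sum_{j\in A}\gamma_jX_j=T+\epsilon\gamma^TZ, \tag{A.1}
$$
*where $\gamma$ is supported on $A$ and sums to one. As $\epsilon\to0$, $\gamma\to\gamma_A$ and $\ell\to-J^{-1}r_A$.*

*For small $\epsilon$ the distribution is correctly specified and belongs to $\mathcal P(I)$. Every fit maps the product of the supports of the $X_j$ into $\operatorname{int}I$.*

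*Proof.* Fix $j_0\in A$. The variables $1$, $U$ and $Z_j-Z_{j_0}$, for $j\in A\setminus\{j_0\}$, span the model. So (1) says that the following quantities vanish:
$$
F_j=\epsilon^{-1}E[\{\mu(\theta_A)-\mu(T)\}(Z_j-Z_{j_0})],\qquad
F_0=\epsilon^{-2}E[\{\mu(\theta_A)-\mu(T)\}(1,U)^T].
$$
Since $E(Z\mid T)=0$,
$$
F_0=\epsilon^{-2}E[\{\mu(\theta_A)-\mu(U)\}(1,U)^T]+\epsilon^{-2}E\{G(U)-G(T)\},
$$
and the last expectation has no term of order $\epsilon$. Hence $F_j$ and $F_0$ extend analytically to $\epsilon=0$. There $F_j$ is a positive multiple of $\gamma_j-\gamma_{j_0}$, and
$$F_0=J\ell+E\{v(T)(\gamma^TZ)^2Q(T)\}.$$
These equations have the root $(\gamma_A,-J^{-1}r_A)$. The Jacobian in $(\gamma,\ell)$ is block triangular and invertible, so the implicit function theorem gives (A.1).

The coefficient vector of $\theta_A$ tends to $(0,\gamma_A)$, while all values of the $X_j$ stay in a compact subinterval of $\operatorname{int}I$. The fit on the empty set is $\mu^{-1}\{E\mu(T)\}\in\operatorname{int}I$. This proves the claim about ranges.

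Finally, suppose that $\ell(T)+u^TZ=0$ almost surely, with $u\in\mathcal L$. Conditioning on $T$ gives $\ell=0$, and then $u=0$. Thus $E(XX^T)$ is nonsingular. ∎

## Appendix B. Proof of Theorem 3.1

*Lower bound.* Let $R(\theta)=E\{b(\theta)-Y\theta\}$. For every linear predictor $\theta$ with values in a compact subset of $\Theta$, equation (1) for $M_1$ gives
$$R(\theta)-R(\theta_1)=E\,B(\theta,\theta_1)\ge0 .$$
In particular, we have the ambiguity decomposition (compare Krogh and Vedelsby, 1995)
$$
a:=\bar d(w)-d(w)=2\phi^{-1}E\Big\{\sum_kw_kb(\theta_k)-b(\theta_w)\Big\}\ge0 . \tag{B.1}
$$
Let $\mathcal J_\ell$ denote the common value of the two sides of (2). Since $\theta_w+s\ell(\theta_w)$ is a linear predictor,
$$
0\le R\{\theta_w+s\ell(\theta_w)\}-R(\theta_1)
=\frac\phi2d(w)-s\mathcal J_\ell+E\,B\{\theta_w+s\ell(\theta_w),\theta_w\}, \tag{B.2}
$$
whenever its values stay in a compact subset of $\Theta$.

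Choose $\ell$ attaining $\kappa=\kappa(I)\ge0$. Then $\ell\mu-2\kappa b$ is convex on $I$, so $\mathcal J_\ell\ge y:=\kappa\phi a$. We have $\|\ell\|_I\le1$, and $\log v$ is Lipschitz near $I$. Hence there is a constant $C_0$ such that, for $0\le s\le1/C_0$, inequality (B.2) applies and its last term is at most $s^2(1+C_0s)/2$.

Take $s=y/(1+C_0y)$. Then $s(1+C_0s)\le y$, and (B.2) gives
$$\phi\,d(w)\ge sy=\frac{y^2}{1+C_0y}.$$
Writing $d=d(w)$ and $\bar d=\bar d(w)$, we obtain
$$
d\,(1+C_0\kappa\phi\bar d)\ge\phi\kappa^2(\bar d-d)^2\ge\phi\kappa^2(\bar d^{\,2}-2\bar d\,d).
$$
Thus $d\ge\phi\kappa^2\bar d^{\,2}/(1+C\bar d)$ with $C=C_0\kappa\phi+2\phi\kappa^2$. The right side is nondecreasing in $\bar d$, which proves the bound.

*Sharpness.* We use the convex set of Elfving (1952). By the minimax theorem,
$$
\kappa=\min_{r\in\operatorname{conv}Q(I)}\ \max_{\|\ell\|_I\le1}\ell^Tr .
$$
Write a minimizer as $r=\sum_t\nu_tQ(t)$, where $\nu$ is a finitely supported probability on $I$.

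The polar of $\{\|\ell\|_I\le1\}$ is $\operatorname{conv}\{\pm\sqrt{v(t)}(1,t)^T:t\in I\}$. So $r$ is $\kappa$ times a finite convex combination of these vectors. By the Cauchy–Schwarz inequality, there is a finitely supported probability $\pi$ on $I$ such that
$$
(\ell^Tr)^2\le\kappa^2\sum_t\pi_tv(t)\ell(t)^2\quad\text{for all }\ell .
$$
Let $T$ have law $(1-\delta)\pi+\delta\pi'$, where $\pi'$ is uniform on a finite set that has at least two points and contains the support of $\nu$. Then
$$r^TJ^{-1}r=\max_{\ell\neq0}\frac{(\ell^Tr)^2}{\ell^TJ\ell}\le\frac{\kappa^2}{1-\delta}.$$
Contract all support points slightly toward the center of $I$, so that they are interior. This changes $r^TJ^{-1}r$ arbitrarily little.

Take $m=2$. Given $T=t$, let $Z_1=-Z_2$ equal $\pm[\nu_t/\{\Pr(T=t)v(t)\}]^{1/2}$ with equal probabilities. Then $E\{v(T)Z_1^2\}=1$ and $r_{\{1\}}=r_{\{2\}}=r$.

By Lemma A.2 and symmetry, the one-covariate fits are $X_j+\epsilon^2\ell(X_j)$ with a common $\ell\to-J^{-1}r$. Their average is $T+\epsilon^2\ell(T)$. Taylor expansion gives
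$$
\phi\,\bar d(w)=\epsilon^2\{1+o(1)\},\qquad \phi\,d(w)=\epsilon^4\{r^TJ^{-1}r+o(1)\}.
$$
By continuity in $\epsilon$, $\bar d(w)$ takes every small positive value. Hence $\limsup_{x\to0}\Psi_I(x)/x^2\le\phi\,r^TJ^{-1}r$. Letting the contraction and $\delta$ tend to zero completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

*(i)* If $d(w)=0$, then $\theta_w=\theta_1$, and the left side of (2) vanishes. Choose $\ell$ with $\ell\mu$ strictly convex. Equality in Jensen's inequality gives $\theta_k=\theta_1$ almost surely whenever $w_k>0$.

*(ii)* Take $\mathcal T$ from Lemma A.1, and put $D_h(t)=G(t+h)+G(t-h)-2G(t)$. As $h\to0$, $D_h(t)/\{2h^2v(t)\}\to Q(t)$. So for small $h>0$ there is a random variable $T$ with support $\mathcal T$, with $E\,D_h(T)=0$, and with $T\pm h\in\operatorname{int}I$.

Let $\eta$ be an independent symmetric sign. Put $U=T+h\eta$, $V=T-h\eta$ and $\theta_0=T$. Then
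$$
E[\{\mu(U)-Y\}(1,U)^T]=E\{G(U)-G(T)\}=\tfrac12E\,D_h(T)=0,
$$
and the same holds for $V$.

Label two maximal incomplete patterns $\Delta_2$ and $\Delta_3$. Choose $i\in\Delta_2\setminus\Delta_3$ and $j\in\Delta_3\setminus\Delta_2$. Let all other covariates be independent symmetric signs, independent of $(U,V,Y)$, and put
$$
X_i=U-\delta\sum_{l\in\Delta_2\setminus\{i\}}X_l,\qquad
X_j=V-\delta\sum_{l\in\Delta_3\setminus\{j\}}X_l .
$$
Then $E(XX^T)$ is nonsingular, $\theta_2=U$, $\theta_3=V$ and $\theta_1=T=(U+V)/2$.

For $\delta>0$, every covariate in $\Delta_2\cup\Delta_3$ has a positive coefficient in $\theta_1$. By maximality, no incomplete pattern contains this union, so all incomplete candidates are wrong.

At $\delta=0$, every fit is $T$, $U$, $V$ or a constant in $\operatorname{int}I$. By continuity, all fits lie in $I$ for small $\delta>0$.

*(iii)* By Lemma A.1, there is a strictly positive probability $\nu$ on $\mathcal T$ with $\sum_t\nu_tQ(t)=0$, and the vectors $(1,Q(t)^T)$ span $\mathbb R^3$. Choose numbers $\alpha_{t1},\alpha_{t2}$ such that, for $i=1,2$,
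$$\sum_t\alpha_{ti}=0,\qquad \sum_t\alpha_{ti}Q(t)=\text{the }i\text{th unit vector of }\mathbb R^2 .$$

Since $\dim\mathcal L\ge2$, there are linearly independent symmetric $m\times m$ matrices $\Gamma_1,\Gamma_2$ with $\Gamma_i\mathbf 1=0$ and $\operatorname{tr}\Gamma_i=0$. Scale them down until every
$$\Sigma_t=\nu_t\Pi+\alpha_{t1}\Gamma_1+\alpha_{t2}\Gamma_2$$
is positive semidefinite.

Let $T$ be uniform on $\mathcal T$. Given $T=t$, let $Z\in\mathcal L$ take finitely many values, with mean zero and covariance $|\mathcal T|\Sigma_t/v(t)$. Then $E\{v(T)ZZ^T\}=\Pi$, so Lemma A.2 applies, with
$$r_A=(\gamma_A^T\Gamma_1\gamma_A,\ \gamma_A^T\Gamma_2\gamma_A)^T .$$

For $\epsilon>0$, each linear predictor can be written uniquely as $T+\epsilon u^TZ+\epsilon^2\ell(T)$ with $u\in\mathcal L$. The map $\beta\mapsto(u,-J\ell)$ is an affine bijection from $\mathbb R^p$ onto $\mathcal L\times\mathbb R^2$, and it sends $\beta_1$ to $0$. By (A.1), the image of the fit on $A$ converges to $y_A=(\Pi\gamma_A,r_A)$.

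Consider the vectors $y_A$ with $|A|\in\{1,2\}$. They sum to zero, because $\sum_A\gamma_A$ is a multiple of $\mathbf 1$ and $\sum_A\gamma_A\gamma_A^T$ is a combination of the identity and $\mathbf 1\mathbf 1^T$.

They also span $\mathcal L\times\mathbb R^2$. Indeed, suppose that $u\in\mathcal L$ and $\Gamma=s_1\Gamma_1+s_2\Gamma_2$ satisfy
$$u^T\gamma_A+\gamma_A^T\Gamma\gamma_A=0\quad\text{whenever }|A|\in\{1,2\}.$$
Let $e_1,\dots,e_m$ be the unit vectors. The second difference at the points $e_i$, $(e_i+e_j)/2$, $e_j$ gives $(e_i-e_j)^T\Gamma(e_i-e_j)=0$ for all $i,j$. Polarization gives $(e_i-e_1)^T\Gamma(e_j-e_1)=0$, so $\Gamma=0$. Hence $s_1=s_2=0$ and $u=0$.

Therefore $0$ is interior to the convex hull of the $y_A$. For a small fixed $\epsilon$, it follows that $\beta_1=(0,1/m,\ldots,1/m)^T$ is interior to the hull of the incomplete fits.

Finally, mix the covariate distribution with a small multiple of the uniform distribution on the product of its marginal supports, keeping $\theta_0=X^T\beta_1$. By continuity and the last claim of Lemma A.2, the resulting $P^\circ$ has all the stated properties. ∎

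## Appendix D. Proofs of Theorem 3.3 and Remark 2

Here $\phi=1$ and $v(t)=1/\{4\cosh^2(t/2)\}$. For $\ell(t)=\ell_0+\ell_1t$,
$$
q_\ell(t)=\ell_1\Big(1-\frac t2\tanh\frac t2\Big)-\frac{\ell_0}2\tanh\frac t2 .
$$
Put $g(t)=t\mu(t)$ and $B_g(u,s)=g(u)-g(s)-g'(s)(u-s)$. The function $g''$ is positive on $(-\tau_*,\tau_*)$, has simple zeros at $\pm\tau_*$, and is negative outside. So $I$ is rigid for $\tau\le\tau_*$.

*The case $\tau>\tau_*$.* Suppose that $q_\ell\ge0$ on $I$. Evaluation at $\pm\tau_*$ gives $\ell_0=0$. Evaluation at $0$ and $\tau$ then gives $\ell_1=0$. Thus $I$ is not rigid, and Theorem 3.2(ii) gives $\Psi_I(x)=0$ for small $x$.

*The case $\tau<\tau_*$.* The concave maximization defining $\kappa(I)$ is invariant under $\ell_0\mapsto-\ell_0$, so we may take $\ell_0=0$ and $\ell_1\ge0$. The minimum of $q_\ell$ is attained at $\pm\tau$. Since $(\ell\sqrt v)'=q_\ell\sqrt v\ge0$, we have $\|\ell\|_I=\ell_1\tau/\{2\cosh(\tau/2)\}$. Hence
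$$\kappa(I)=\frac2\tau\cosh\frac\tau2-\sinh\frac\tau2,$$
and Theorem 3.1 applies.

*The case $\tau=\tau_*$.* On $I$ we have $g''(t)\ge c(\tau_*-|t|)$. Restrict the integral in $B_g(u,s)=\int_s^u(u-t)g''(t)\,dt$ to its middle third. This gives $B_g(u,s)\ge c|u-s|^3$ for $u,s\in I$.

Take $\ell(t)=t$. By Jensen's inequality, (B.1) and $v\le1/4$,
$$
\mathcal J_\ell=\sum_kw_kE\,B_g(\theta_k,\theta_w)\ge c\Big\{\sum_kw_kE(\theta_k-\theta_w)^2\Big\}^{3/2}\ge c\,a^{3/2}.
$$
The last term of (B.2) is at most $s^2\tau_*^2/8$ for every $s$. Optimizing over $s$ gives $d(w)\ge4\mathcal J_\ell^2/\tau_*^2\ge ca^3$. Since $a+d(w)=\bar d(w)$, it follows that $\Psi_I(x)\ge\min\{x/2,\,cx^3\}$.

For the upper bound, let $T=\pm(\tau_*-2\epsilon)$ with equal probabilities, and let $\eta$ be an independent symmetric sign. Put $X_1=T+\epsilon\eta$, $X_2=T-\epsilon\eta$ and $\theta_0=T$.

By symmetry, $sX_1$ satisfies the intercept equation for every $s$. At $s=1$, the slope score $E[X_1\{\mu(sX_1)-Y\}]$ equals $E\{g(X_1)-g(T)\}$. This is $O(\epsilon^3)$, because $g''=O(\epsilon)$ between $T$ and $X_1$. The derivative of the score is bounded away from zero near $s=1$.

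The two fits are therefore $sX_1$ and $sX_2$ with $s=1+O(\epsilon^3)$, and they lie in $I$. Their average is $sT$. Thus $\bar d(w)\asymp\epsilon^2$ and $d(w)=O(\epsilon^6)$, which gives $\Psi_I(x)=O(x^3)$. ∎

*Proof of Remark 2.* We have
$$g'(t)-1=\{1-\mu(t)\}\{t\mu(t)-1\},\qquad g'(-t)=1-g'(t).$$
So $g'$ increases strictly from $0$ to $1$ on $[-\tau_\circ,\tau_\circ]$. It is negative to the left of this interval and exceeds $1$ to the right. Hence $B_g(u,s)>0$ whenever $|s|\le\tau_\circ$ and $u\ne s$.

If $d(w)=0$, then (2) gives $\sum_kw_kE\,B_g(\theta_k,\theta_1)=0$. When $|\theta_1|\le\tau_\circ$, this forces $\theta_k=\theta_1$ for all $k$ with $w_k>0$.

Now let $\tau>\tau_\circ$. Since $g'(\tau)>1$ and $g(u)\le u$ for $u\ge0$, some $h>0$ has $B_g(\tau+h,\tau)<0$. Let $Z$ be a uniform random permutation of $(h,-h/(m-1),\ldots,-h/(m-1))$. Then
$$E\{g(s+Z_1)-g(s)\}=m^{-1}\{B_g(s+h,s)+O(m^{-1})\}.$$
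For large $m$, this is negative at $s=\tau$ and positive at $s=0$. Choose $T\in\{0,\tau\}$, independent of $Z$, with $E\{g(T+Z_1)-g(T)\}=0$.

With an independent symmetric sign $\eta$, put $X_j=\eta(T+Z_j)$ and $\theta_0=\eta T$. Since $g(t)-t/2$ is even, both score equations hold for the predictor $X_j$, so it is the fit on $X_j$ alone. These wrong fits average to $\theta_0$. ∎

## Appendix E. Proof of Theorem 4.1

We first record two standard facts, which do not need rigidity. By concavity of the log-likelihood, $\|\hat\beta_k-\beta_k\|$ is at most a constant times the norm of the mean score at $\beta_k$, provided that this score and the error of the sample Gram matrix are below a fixed constant. By Chebyshev's inequality, the proviso fails with probability $O(n_k^{-1})$. Hence
$$
E\min\{\|\hat\beta_k-\beta_k\|^2,1\}=O(n_k^{-1}). \tag{E.1}
$$
Put $z(\beta)=(n_1/\phi)^{1/2}H^{1/2}(\beta-\beta_1)$. For correctly specified $P$ and fixed $M$, Taylor's formula and the law of large numbers give
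$$
\mathrm{KL}(\beta)=\{1+o_p(1)\}\|z(\beta)\|^2\quad\text{uniformly on }\|z(\beta)\|\le M . \tag{E.2}
$$
By convexity, $\mathrm{KL}(\beta)\ge\{1+o_p(1)\}M^2$ uniformly outside this set.

Let $\mathcal C=\{k:d_k=0\}$. For $k\in\mathcal C$, the usual expansion of the likelihood equations (White, 1982) is
$$
z(\hat\beta_k)=L_k+o_p(\Omega_{kk}^{1/2}),\qquad
L_k=\frac{\sqrt{n_1}}{n_k}\Lambda_k\sum_{i\in S_k}(\phi H)^{-1/2}x_i\{y_i-\mu(x_i^T\beta_1)\}.
$$
The summands have mean zero, identity covariance and finite fourth moments. Thus $E(L_k^TL_l)=\Omega_{kl}$ and $E\|L_k\|^4=O(\Omega_{kk}^2)$.

The common intercept gives $\operatorname{tr}(\Lambda_k\Lambda_l)\ge1$, so $0<\Omega_{kl}\le p$. Let $w^\circ$ minimize $w^T\Omega w$ over the weights supported on $\mathcal C$, and call the minimum $\omega_n$. Then $0<\omega_n\le p$.

*Step 1: $\liminf\rho_n/\omega_n\ge1$.* Take any nonrandom sequence of weights $w$. Put
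$$
s=\sum_{k\notin\mathcal C}w_k,\qquad u=z\Big(\sum_kw_k\beta_k\Big),\qquad V=u+\sum_{k\in\mathcal C}w_kL_k,\qquad \sigma^2=E\|V\|^2 .
$$
By Theorem 3.2(i), $\beta_1$ has positive distance from the convex hull of the wrong fits. Hence $\|u\|^2\ge cn_1s^2$, and
$$
\sigma^2\ge cn_1s^2+(1-s)^2\omega_n\ge\frac{\omega_n}{1+\omega_n/(cn_1)}=\{1-o(1)\}\omega_n .
$$
The entries of $\Omega$ are positive, so $w_k^2\Omega_{kk}\le\sigma^2$ for $k\in\mathcal C$. The sampling errors of the wrong candidates contribute $O_p(s)=o_p(\sigma)$. Therefore
$$z\{\hat\beta(w)\}=V+o_p(\sigma),\qquad E\|V\|^4=O(\sigma^4).$$

Along a subsequence with $\sigma$ bounded, (E.2) gives $\mathrm{KL}(w)/\sigma^2=\|V\|^2/\sigma^2+o_p(1)$. The first term on the right is uniformly integrable and has mean one. Hence $E\min\{\mathrm{KL}(w),n_1\}\ge\{1-o(1)\}\sigma^2$.

Along a subsequence with $\sigma\to\infty$, we have $\|u\|\sim\sigma$ and $V-u=O_p(1)$, so $\mathrm{KL}(w)\to_p\infty$. Applying these two cases to nearly minimizing weights proves Step 1.

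*Step 2: the weight $\tilde w$.* With probability tending to one, $\hat{\mathcal C}=\mathcal C$. Also $\hat\Omega_{kl}/\Omega_{kl}\to_p1$ for all $k,l$. Positivity of the entries gives $\tilde w^T\Omega\tilde w=\{1+o_p(1)\}\omega_n$. By the first-order condition at $w^\circ$,
$$
(\tilde w-w^\circ)^T\Omega(\tilde w-w^\circ)\le\tilde w^T\Omega\tilde w-\omega_n=o_p(\omega_n).
$$
Expand a vector $\alpha\in\mathbb R^{\mathcal C}$ in an $\Omega$-orthonormal basis. Directions of $\Omega$-length zero contribute nothing to $\sum_k\alpha_kL_k$, almost surely. The Cauchy–Schwarz inequality then gives a random variable $W$ with $EW\le K$ and
$$\Big\|\sum_k\alpha_kL_k\Big\|^2\le W\,\alpha^T\Omega\alpha\quad\text{for all }\alpha .$$
Apply this with $\alpha=\tilde w-w^\circ$, and bound the expansion remainders using $\tilde w_k^2\Omega_{kk}\le\tilde w^T\Omega\tilde w$. We obtain
$$z\{\hat\beta(\tilde w)\}=\sum_kw_k^\circ L_k+o_p(\omega_n^{1/2}).$$
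By (E.2), $\mathrm{KL}(\tilde w)/\omega_n$ is a nonnegative variable of mean one plus $o_p(1)$. Together with Step 1, this proves (i).

*Step 3: part (ii).* Now $\mathcal C=\{1\}$ and $\omega_n=p$, so $\liminf\rho_n\ge p$.

By Theorem 3.2(i) and separation, some unit vector $e$ satisfies $e^TH^{1/2}(\beta_k-\beta_1)>0$ for all $k\ge2$. So with probability tending to one, simultaneously for all $w$,
$$
e^Tz\{\hat\beta(w)\}\ge e^Tz(\hat\beta_1)\quad\text{and}\quad\|\hat\beta(w)-\hat\beta_1\|\ge c(1-w_1).
$$
Since $e^Tz(\hat\beta_1)\to_d\mathcal N(0,1)$, the first inequality and (E.2) give the probability bound.

With probability tending to one, the unpenalized part of $\mathcal G$, viewed as a function of $\beta$, is minimized at $\hat\beta_1$ and is $cn_1$-strongly convex on the hull of the $\hat\beta_k$. Comparing $\hat w$ with $(1,0,\ldots,0)$ gives
$$
cn_1\|\hat\beta(\hat w)-\hat\beta_1\|^2\le\lambda_np(1-\hat w_1)\le C\lambda_n\|\hat\beta(\hat w)-\hat\beta_1\| .
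$$
Hence $\hat\beta(\hat w)-\hat\beta_1=o_p(n_1^{-1/2})$, and $\mathrm{KL}(\hat w)\to_d\chi_p^2$. ∎

## Appendix F. Proof of Theorem 4.2

*The family.* Take $P^\circ$ from Theorem 3.2(iii), with true coefficient $\beta^\circ$ and covariate support $\mathcal X=\prod_j\mathcal X_j$. Put $f_y(x)=P^\circ(Y=y,X=x)>0$, so that $f_1=e^{x^T\beta^\circ}f_0$.

Let $\mathcal V\subset\mathbb R^{\mathcal X}$ be spanned by the functions that depend only on the covariates of a single incomplete pattern. Orthogonality refers to counting measure. Consider the linear map
$$
\mathcal A_\beta:\mathcal V^\perp\times\mathcal V^\perp\to\mathbb R^{\mathcal X},\qquad
\mathcal A_\beta(u_0,u_1)=u_1-e^{x^T\beta}u_0 .
$$
We claim that $\mathcal A_{\beta^\circ}$ is onto. The orthogonal complement of its range is $\mathcal V\cap e^{-x^T\beta^\circ}\mathcal V$.

Since $\beta_j^\circ\ne0$ and $|\mathcal X_j|\ge2$, the space $\mathbb R^{\mathcal X_j}$ has a basis containing both $1$ and $e^{-\beta_j^\circ x_j}$. Consider the product basis of $\mathbb R^{\mathcal X}$.

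- The space $\mathcal V$ is spanned by the basis elements whose factors equal $1$ at all $j$ outside some incomplete pattern.
- The space $e^{-x^T\beta^\circ}\mathcal V$ is spanned by the basis elements whose factors equal $e^{-\beta_j^\circ x_j}$ at all $j$ outside some incomplete pattern.

Any two incomplete patterns omit a common covariate, so these two sets of basis elements are disjoint. This proves the claim.

Consequently, $\mathcal A_\beta$ has a right inverse that is smooth in $\beta$ near $\beta^\circ$. Apply it to $e^{x^T\beta}f_0-f_1$ to obtain $(u_0,u_1)$, and define
$$P_\beta(Y=y,X=x)=f_y(x)+u_y(x).$$
The functions $u_y$ vanish at $\beta^\circ$ and are orthogonal to constants. Hence $P_\beta$ is a strictly positive probability distribution on the closure of a small ball $\mathcal O$ around $\beta^\circ$.

The identity $f_1+u_1=e^{x^T\beta}(f_0+u_0)$ shows that $P_\beta$ is logistic with coefficient $\beta$. Since $u_y\in\mathcal V^\perp$, the observation of each incomplete subject has the same law under every $P_\beta$. In particular, $\beta_2,\ldots,\beta_K$ do not depend on $\beta$.

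Shrink $\mathcal O$ so that, for each $\beta\in\mathcal O$, all slopes are nonzero, $x^T\beta\in I$ on $\mathcal X$, and $\beta$ is interior to the hull of $\beta_2,\ldots,\beta_K$. Then $P_\beta\in\mathcal P(I)$, and all incomplete candidates are wrong.

*(i)* Write $\beta=\sum_{k\ge2}w_k\beta_k$ with $w\in\mathcal H$ and $w_1=0$. Since $v\le1/4$ and $X$ is bounded,
$$
\min\{\mathrm{KL}(w),n_1\}\le Cn_1\sum_{k\ge2}\min\{\|\hat\beta_k-\beta_k\|^2,1\}.
$$
By (E.1), $\rho_n=O(n_1/N)$. The $\hat\beta_k$ are consistent and $\beta$ is an interior point, so $\beta\in\operatorname{conv}\{\hat\beta_2,\ldots,\hat\beta_K\}$ with probability tending to one. On this event, $\inf_w\mathrm{KL}(w)=0$.

*(ii)* The cell probabilities are smooth in $\beta$ and bounded away from zero, and only the $n_1$ complete cases have a law that depends on $\beta$. So the Kullback–Leibler divergence between the laws of all observed data under $\beta,\beta'\in\mathcal O$ is at most $Cn_1\|\beta-\beta'\|^2$.

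Choose vectors $h_n$ of length $c_0n_1^{-1/2}$. By Pinsker's inequality, we can take $c_0$ so small that the total variation distance between the laws under $\beta$ and $\beta+h_n$ is at most $1/2$. Put
$$\psi_n(\beta)=\Pr\nolimits_\beta\{\|\check\beta-\beta\|\ge\|h_n\|/2\}.$$
The open balls of radius $\|h_n\|/2$ around $\beta$ and $\beta+h_n$ are disjoint. Hence $\psi_n(\beta)+\psi_n(\beta+h_n)\ge1/2$ whenever both points lie in $\mathcal O$.

Integrating over $\beta$ and applying the reverse Fatou lemma gives
$$
\frac1{|\mathcal O|}\int_{\mathcal O}\limsup_n\psi_n(\beta)\,d\beta\ge\frac14 .
$$
Therefore $\limsup_n\psi_n(\beta)\ge1/4$ on a set of positive measure.

The eigenvalues of $H$ are bounded away from zero on $\mathcal O$. By (E.2) and convexity, $\|\check\beta-\beta\|\ge\|h_n\|/2$ implies $\mathrm{KL}(\check\beta)\ge c$, except on an event of probability tending to zero. The constant $c$ depends on neither $\beta$ nor the estimator. This proves (ii). ∎
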